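\documentclass[aps,pre,twocolumn]{revtex4}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\Var}{{\rm Var}}
\newcommand{\trel}{t_{\rm rel}}

\begin{document}

\title{\bf The equilibration threshold of traveling salesman type problems with bounded costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Gibbs measure on tours of $N$ cities with arbitrary link costs in $[0,1]$, at inverse temperature $\beta$. For $\beta\le\frac12\ln N-\ln2$ we prove that the Metropolis dynamics with transpositions, and for symmetric costs that with 2-opt moves, equilibrates in polynomial time. In the worst case this range is optimal up to an additive constant. For $\frac12\ln N+C\le\beta\le\ln N$ both dynamics can need a time $\exp(ce^\beta)$ and, unless ${\rm NP}={\rm RP}$, no efficient algorithm samples the measure or finds $\ln Z_N$ to within $ce^\beta$. In this second range the mean field formula of Dean, Lancaster and Majumdar achieves that accuracy up to a factor $O(\ln^2N)$.
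\end{abstract}

\maketitle

This Letter concerns $N$ cities with a quenched cost $V(x,y)\in[0,1]$ for traveling from $x$ to $y$. The costs need not be random, metric or symmetric. A state is an ordering $\sigma=(x_1,\dots,x_N)$ of the cities, with $x_{N+1}=x_1$. The energy and the partition function are
\begin{equation}
H(\sigma)=\sum_{i=1}^NV(x_i,x_{i+1}),\quad
Z_N=\frac1{N!}\sum_\sigma e^{-\beta H(\sigma)},
\end{equation}
and $\pi\propto e^{-\beta H}$ is the Gibbs measure. We take $\beta\ge0$. An affine change of $V$ brings any bounded potential, at a temperature of either sign, to this form.

The model includes the traveling salesman problem (TSP), the maximal TSP, and a ring polymer pinned on impurities. Dean, Lancaster and Majumdar \cite{dlm} computed its free energy at fixed $\beta$ for random points in a bounded domain, and tested the result by Monte Carlo simulation. They also noted that metastable states may defeat simulated annealing \cite{kgv}. This raises the question of how far such a system can be cooled while remaining in equilibrium.

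We consider two Metropolis dynamics. In both, a uniformly chosen move is proposed at unit rate and accepted with probability $\min(1,e^{-\beta\Delta H})$. The {\em transposition} dynamics, used in \cite{dlm}, swaps two entries of $\sigma$. The {\em reversal} or 2-opt dynamics is used only for symmetric $V$, and acts on orderings up to rotation and reflection. It chooses two links and reverses the arc between them. The relaxation time $\trel$ is the best constant in $\Var_\pi f\le\trel\,{\cal E}(f)$, where
\begin{equation}
{\cal E}(f)=\sum_{\sigma}\sum_{\sigma\to\sigma'}
\frac{\min(\pi(\sigma),\pi(\sigma'))}{N(N-1)}\,[f(\sigma)-f(\sigma')]^2
\label{dir}
\end{equation}
and the inner sum runs over the $\binom N2$ moves.

The main difficulty is that the links must form a single cycle. Without this constraint $Z_N$ is essentially a permanent, which can be approximated efficiently at every temperature \cite{jsv}. Barvinok \cite{barv} compared the two sums and so determined $\ln Z_N$ to within $O(e^{2\beta}\ln^2N)$. Uniformly random Hamiltonian cycles can be sampled in sufficiently dense graphs \cite{dfj}, and a switch chain for them mixes rapidly on dense monotone graphs \cite{kps}. For the reversal dynamics, the mixing bound of Manthey and van Rhijn \cite{mvr} is polynomial when $\beta=O(N^{-1}\ln N)$. We know of no earlier polynomial bound, for either dynamics, that holds at every fixed temperature.

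Here we show that (i) both dynamics are fast up to $\beta=\frac12\ln N-O(1)$, (ii) in the worst case they fail at $\beta=\frac12\ln N+O(1)$, as does every efficient algorithm unless ${\rm NP}={\rm RP}$, and (iii) beyond this point the formula of \cite{dlm} is nearly the best efficient approximation. The precise statements follow.

\medskip
\noindent{\bf Theorem 1.} {\em Let $0\le\beta\le\frac12\ln N-\ln2$. For every $V$ the transposition dynamics has $\trel\le6N^4e^{8\beta}$. For every symmetric $V$ the reversal dynamics has $\trel\le96Ne^{3\beta}$. From any initial state, each is within total variation distance $\epsilon$ of $\pi$ after a time $\trel(N\ln N+\ln\epsilon^{-1})$. For every $V$, a randomized algorithm finds $Z_N$ within a factor $1+\epsilon$, with probability at least $3/4$, in time polynomial in $N$ and $1/\epsilon$.}

\medskip
\noindent{\bf Theorem 2.} {\em There are absolute constants $C,c>0$ such that the following holds for large $N$ and $\frac12\ln N+C\le\beta\le\ln N$.}

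{\em (a) For some symmetric $V$, both dynamics have $\trel\ge\exp(ce^\beta)$.}

{\em (b) Let $e^{\beta}$ be an integer function of $N$, computable in time polynomial in $N$. Unless ${\rm NP}={\rm RP}$, no randomized polynomial time algorithm can, for all symmetric $V$, sample $\pi$ within total variation distance $1/2$. Nor can one find $\ln Z_N$ within $ce^\beta$ with probability $3/4$.}

\medskip
\noindent{\bf Theorem 3.} {\em Let $N\ge3$ and $0\le\beta\le\ln N$. For any $V$, with any diagonal values in $[0,1]$, let $s,\tilde s>0$ solve}
\begin{equation}
s(x)=\sum_y\frac{e^{-\beta V(x,y)}}{N\tilde s(y)},\quad
\tilde s(y)=\sum_x\frac{e^{-\beta V(x,y)}}{Ns(x)} .
\label{sink}
\end{equation}
{\em Then, with an absolute implied constant,}
\begin{equation}
\ln Z_N=\sum_x\ln[s(x)\tilde s(x)]+O(e^\beta\ln^2N).
\label{mf}
\end{equation}

A solution of Eq.~(\ref{sink}) exists and can be approximated in polynomial time by iteration \cite{sink}. For symmetric $V$ one can take $\tilde s=s$, which gives the saddle point equation of \cite{dlm}. Since $V$ can be scaled down, the measures in Theorem 2 also occur at every larger $\beta$. Adding $1$ to all their costs makes these examples metric.

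Throughout we put
\begin{equation}
W=e^\beta,\qquad w(x,y)=e^{\beta(1-V(x,y))}\in[1,W].
\end{equation}
Algorithms receive the weights $w$, which are integers in Theorem 2(b). The weight of a set of links is the product of the weights of its members. A {\em tour} $\gamma$ is the set of $N$ directed links of an ordering. Thus $\pi(\gamma)=w(\gamma)/Z$, where $Z=(N-1)!\,W^NZ_N$.

To prove Theorem 1 we cut the tour at random links, in the manner of Edwards and Sokal \cite{es}. The pieces form a gas of open chains, which we control with a Bochner identity \cite{bcdp}. The use of a positive semidefinite repulsion in such an identity is due to Kondratiev, Kuna and Ohlerich \cite{kko}. A closely related criterion was applied to independent sets and matchings in \cite{ccc}. What is new here is the observation that, in this gas, the single cycle constraint is a small perturbation of such a repulsion as long as there are many more than $W$ chains. Cutting produces about $N/W$ chains or more, and this is the origin of the threshold $W\sim\sqrt N$.

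We begin at infinite temperature, with a uniformly random cyclic order of $k\ge3$ objects. Call two links $e=(i,j)$ and $e'=(i',j')$ compatible, $e\sim e'$, if $i\ne i'$, $j\ne j'$ and $e'\ne(j,i)$. A link is present with probability $p=1/(k-1)$. Two distinct links are both present with probability $\rho p^2\,1_{e\sim e'}$, where $\rho=(k-1)/(k-2)$. For real numbers $t_e$ define
\begin{equation}
Q(t)=\sum_{e,e'}(1-\rho\,1_{e\sim e'})\,t_et_{e'} .
\end{equation}
Let $R_i$, $C_j$ and $S$ be the row sums, column sums and total sum of the matrix $t_{ij}$, with $t_{ii}=0$. Since
\[
1-1_{e\sim e'}=1_{i=i'}+1_{j=j'}-1_{e=e'}+1_{e'=(j,i)},
\]
we have
\begin{align}
Q(t)={}&(1-\rho)S^2+\rho\sum_iR_i^2+\rho\sum_jC_j^2\nonumber\\
&+\rho\sum_{i\ne j}(t_{ij}t_{ji}-t_{ij}^2).
\end{align}
By the Cauchy--Schwarz inequality the first line is at least $(1-\rho+2\rho/k)S^2=S^2/k\ge0$. Therefore
\begin{equation}
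Q(t)\ge-2\rho\sum_et_e^2 .
\label{Q}
\end{equation}

This bound has two consequences at infinite temperature. Let $1_e$ indicate that $e$ is present. Then
\[
\Var\sum_et_e1_e=p\sum_et_e^2-p^2Q(t)\le\frac{k}{k-2}\,p\sum_et_e^2 .
\]
Given a function $f$, choose $t_e={\mathbb E}[f|1_e=1]-{\mathbb E}f$. The covariance of $f$ with $\sum_et_e1_e$ is $p\sum_et_e^2$, so Cauchy--Schwarz gives
\begin{equation}
p\sum_e\big({\mathbb E}[f|1_e=1]-{\mathbb E}f\big)^2\le\frac k{k-2}\,\Var f .
\label{infl}
\end{equation}

Next, removing a set $T$ of three links from a cyclic order $\gamma$ leaves three arcs. Let $\gamma^T$ be the other cyclic order of these arcs, each keeping its direction. We claim that
\begin{equation}
\Var f\le c_kU,\qquad
U=\frac12{\mathbb E}\sum_{T\subset\gamma}[f(\gamma)-f(\gamma^T)]^2,
\label{unif}
\end{equation}
with $c_k=3/[k(k-1)]$. For $k=3$ this is an identity. For $k\ge4$ we use an induction of the kind given in \cite{ccl}. Conditioning on the successor of object $i$ leaves a uniform cyclic order of $k-1$ objects. Decompose the variance under this conditioning and sum over $i$. Each $T$ avoids $k-3$ links, so Eq.~(\ref{infl}) and the induction hypothesis give
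\[
k\,\Var f\le\frac k{k-2}\,\Var f+(k-3)c_{k-1}U .
\]
Hence $\Var f\le(k-2)c_{k-1}U/k=c_kU$.

We now return to the weighted problem under the hypothesis of Theorem 1, which reads $4W^2\le N$. Draw $\gamma$ from $\pi$ and cut each of its links $e$ independently with probability $1/w(e)$. Let $F$ be the set of uncut links and $k=N-|F|$ the number of cuts. With $u=w-1$, the joint law is
\begin{equation}
{\mathbb P}(\gamma,F)=\frac1Z\,1_{F\subset\gamma}\prod_{e\in F}u(e).
\end{equation}
When $k\ge1$, $F$ divides the cities into $k$ directed chains, an isolated city counting as a chain. Given $F$, the tour is uniform among the $(k-1)!$ cyclic orders of these chains.

Set $K=\lfloor N/W\rfloor$. From $N/W\ge4W\ge4$ we get
\begin{equation}
K\ge\max(4,4W-4),\qquad K(K-1)\ge\frac{3N^2}{8W^2}.
\label{K}
\end{equation}
Given $\gamma$, the variable $k$ stochastically dominates a binomial variable with parameters $N$ and $1/W$, whose median is at least $K$ \cite{kb}. Thus
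\begin{equation}
{\mathbb P}(k\ge K\,|\,\gamma)\ge\tfrac12\quad\mbox{for every }\gamma .
\label{half}
\end{equation}
Let $\nu$ be the law of $F$ conditioned on $k\ge K$, so that
\[
\nu(F)\propto1_{k\ge K}\,(k-1)!\prod_{e\in F}u(e).
\]
We write $\nu[\,\cdot\,]$ for averages. The support of $\nu$ is closed under the removal of links.

Introduce an auxiliary dynamics in which each link of $F$ is removed at rate $1$. A link $e$ from the end of one chain to the start of another is added at rate
\[
b_e(F)=\frac{\nu(F+e)}{\nu(F)}=\frac{u(e)}{k-1}\,1_{k>K},
\]
and $b_e=0$ for all other links. This dynamics is reversible and irreducible on the support of $\nu$. For a function $g$ put $a_e(F)=g(F+e)-g(F)$. The Dirichlet form is ${\cal D}(g)=\nu[\sum_eb_ea_e^2]$. The central estimate is
\begin{equation}
\Var_\nu g\le2\,{\cal D}(g).
\label{gas}
\end{equation}

To prove it, write the generator as $Lg=L_+-L_-$, with $L_+=\sum_eb_ea_e$ and $L_-(F)=\sum_{e\in F}a_e(F-e)$. Define
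\begin{align*}
b_{ee'}(F)&=b_e(F)\,b_{e'}(F+e),\\
d_{ee'}(F)&=a_{e'}(F+e)-a_{e'}(F).
\end{align*}
Both are symmetric in $e$ and $e'$, and $b_{ee}=0$. Terms with zero rate are omitted below. Detailed balance says that $\nu[\sum_{e\in F}\phi(F-e,e)]=\nu[\sum_eb_e\phi(F,e)]$ for any $\phi$. Using it once or twice gives
\begin{align*}
\nu[L_+L_-]&=\nu\Big[\sum_{e,e'}b_{ee'}a_e(a_{e'}+d_{ee'})\Big],\\
\nu[L_-^2]&={\cal D}(g)+\nu\Big[\sum_{e,e'}b_{ee'}(a_e+d_{ee'})(a_{e'}+d_{ee'})\Big].
\end{align*}
The terms linear in $d$ cancel in $\nu[(L_+-L_-)^2]$, which leaves
\begin{align}
\nu[(Lg)^2]={}&{\cal D}(g)+\nu\Big[\sum_{e,e'}b_{ee'}d_{ee'}^2\Big]\nonumber\\
&+\nu\Big[\sum_{e,e'}(b_eb_{e'}-b_{ee'})a_ea_{e'}\Big].
\label{boch}
\end{align}

Consider the last sum at fixed $F$. If $k\le K+1$, all $b_{ee'}$ vanish and the sum is a square. If $k\ge K+2$, regard the chains as $k$ objects. Then $b_{ee'}=\rho\,1_{e\sim e'}b_eb_{e'}$, so the sum is exactly $Q(t)$ with $t_e=b_ea_e$. By Eqs.~(\ref{Q}) and (\ref{K}) it is at least
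\[
-2\rho\sum_eb_e^2a_e^2\ge-\frac{2(W-1)}{k-2}\sum_eb_ea_e^2\ge-\frac12\sum_eb_ea_e^2 .
\]
Hence $\nu[(Lg)^2]\ge\frac12{\cal D}(g)$. Applied to eigenfunctions, this shows that every nonzero eigenvalue of $-L$ is at least $\frac12$, which is Eq.~(\ref{gas}).

We next transfer this estimate to tours. For a function $f$ of the tour take $g(F)={\mathbb E}[f|F]$, the uniform average of $f$ over the tours containing $F$. Since $b_e\le(W-1)p$ and $k\ge4$, Eq.~(\ref{infl}) gives ${\cal D}(g)\le2(W-1)\nu[\Var(f|F)]$. With Eq.~(\ref{gas}),
\begin{align*}
\Var(f\,|\,k\ge K)&=\Var_\nu g+\nu[\Var(f|F)]\\
&\le4W\,\nu[\Var(f|F)].
\end{align*}
Let $\bar f={\mathbb E}[f|k\ge K]$. Then Eq.~(\ref{half}) yields
\begin{align*}
\Var_\pi f&\le{\mathbb E}(f-\bar f)^2\le2\,{\mathbb E}[(f-\bar f)^21_{k\ge K}]\\
&\le8W\,{\mathbb E}[\Var(f|F)1_{k\ge K}].
\end{align*}
Now apply Eq.~(\ref{unif}) to the chains of $F$. A given triple $T\subset\gamma$ is entirely cut with probability $1/w(T)$. Using Eq.~(\ref{K}) we obtain
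\begin{equation}
\Var_\pi f\le\frac{32W^3}{N^2}\sum_\gamma\sum_{T\subset\gamma}\frac{\pi(\gamma)}{w(T)}[f(\gamma)-f(\gamma^T)]^2 .
\label{three}
\end{equation}

It remains to build the move $\gamma\to\gamma^T$ from Metropolis moves, which is a comparison argument in the sense of \cite{dsc}. Let $\sigma^{ijl}$ be obtained from $\sigma$ by exchanging the blocks in positions $i+1,\dots,j$ and $j+1,\dots,l$. At fixed $x_1$, orderings correspond to tours, and the moves $\gamma\to\gamma^T$ are the exchanges with $1\le i<j<l\le N$. All weights are at least $1$. Hence any ordering that contains the $N-3$ links outside $T$ has probability at least $\pi(\sigma)/w(T)$.

For symmetric $V$ the direction of those links is irrelevant. The exchange is the product of the reversals of positions $i+1,\dots,j$, then $j+1,\dots,l$, then $i+1,\dots,l$. All four orderings involved contain the links outside $T$. The squared difference in Eq.~(\ref{three}) is at most three times the sum of the squared differences along these steps. Each reversal is a bijection of orderings, and each pair of indices lies in $N-2$ triples. For $f$ invariant under rotation and reflection we therefore find
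\begin{equation}
\Var_\pi f\le\frac{32W^3}{N^2}\,3N^3{\cal E}(f)=96NW^3{\cal E}(f).
\end{equation}
At fixed $\beta$ the order $N$ is optimal. Indeed, the indicator of a link of probability at most $\frac12$ shows that $\trel\ge N/4$.

For transpositions, and arbitrary $V$, we use block swapping \cite{gm}. To turn a word $AXYB$ into $AYXB$, swap the first letters of $X$ and $Y$, then their second letters, and so on. After $r$ swaps the word is $AY_1X_2X_1Y_2B$, where $X=X_1X_2$, $Y=Y_1Y_2$ and $|X_1|=|Y_1|=r$. When $X_2$ or $Y_2$ becomes empty, what remains is a problem of the same form, with the same target and with prefix $AY_1$. We continue until the target is reached.

The left position advances at each swap. So at most $N$ transpositions are used, they are distinct, and they depend only on $i,j,l$. Each intermediate tour consists of at most five arcs of the target, namely $BA$, $Y_1$, $X_2$, $X_1$ and $Y_2$. Its probability is thus at least $W^{-5}\pi(\sigma^{ijl})$. By Cauchy--Schwarz and Eq.~(\ref{dir}), for all $0\le i<j<l\le N$,
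\begin{equation}
\sum_\sigma\pi(\sigma^{ijl})[f(\sigma)-f(\sigma^{ijl})]^2\le N^3W^5{\cal E}(f).
\label{swap}
\end{equation}

Applying Eq.~(\ref{three}) at fixed $x_1$, and summing Eq.~(\ref{swap}) over fewer than $N^3/6$ triples, gives ${\mathbb E}\,\Var(f|x_1)\le\frac{16}3N^4W^8{\cal E}(f)$. The city $x_1$ is uniform and independent of the tour, and the rotations $\sigma\to\sigma^{0jN}$ preserve $\pi$. By Jensen's inequality and Eq.~(\ref{swap}),
\begin{align*}
\Var\,{\mathbb E}[f|x_1]&\le\frac1{2N}\sum_{j=1}^{N-1}{\mathbb E}[f(\sigma)-f(\sigma^{0jN})]^2\\
&\le\tfrac12N^3W^5{\cal E}(f).
\end{align*}
Adding the two bounds gives $\trel\le6N^4W^8$.

The total variation distance at time $t$ is at most $\pi_{\min}^{-1/2}e^{-t/\trel}$, and $\pi_{\min}\ge(NW)^{-N}$. This gives the stated equilibration time. For $Z_N$ we use the usual annealing product \cite{js}. Put $J=1+\lceil\beta N\rceil$ and consider the weights $w^{j/J}\in[1,W]$ for $0\le j\le J$. At $j=0$ the sum over tours is $(N-1)!$. The ratio of two consecutive sums is the Gibbs average of $w(\gamma)^{1/J}\in[1,e]$. Polynomially many samples determine all these ratios to relative error $\epsilon/(4J)$ with probability at least $3/4$. This proves Theorem 1.

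We turn to Theorem 2. The idea is to place a small hard instance beside a large cluster of cities that attract each other strongly. A path through the small instance can be inserted in about $N$ links of the cluster, but loses a factor $W$ by doing so. Joining it to another such path can gain a factor $W$. Once $W\gg N/W$, the small instance is therefore effectively at low temperature.

Let $\Gamma$ be a graph without loops or isolated vertices, possibly with multiple edges, and fix an order on its edge set $E$. For each $\varepsilon\in E$ and each endpoint $v$ of $\varepsilon$ create two cities, $p_{v\varepsilon}$ and $q_{v\varepsilon}$. There are $m=4|E|$ such cities. Join them by three kinds of undirected {\em special} links:
\begin{itemize}
\item {\em sides} $p_{v\varepsilon}q_{v\varepsilon}$;
\item {\em connectors} $q_{v\varepsilon}p_{v\varepsilon'}$, where $\varepsilon'$ is the next edge at $v$ after $\varepsilon$, if there is one;
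\item {\em rungs} $p_{v\varepsilon}q_{v'\varepsilon}$ and $p_{v'\varepsilon}q_{v\varepsilon}$, where $\varepsilon=vv'$.
\end{itemize}
The sides and connectors of $v$ form a path on $2\deg v$ cities, which we call the track of $v$. The sides and rungs of $\varepsilon$ form a square, and each city lies on one rung.

Let $F$ be a set of special links that forms disjoint paths. Its score ${\cal S}(F)$ counts $2$ for each rung and $1$ for each other link. Let $I(F)$ be the set of $v$ such that $F$ contains all sides of $v$ and all rungs meeting its track. Since $F$ contains no square, $I(F)$ is an independent set of $\Gamma$. We claim that
\begin{equation}
{\cal S}(F)\le{\cal S}_0+|I(F)|,\quad
{\cal S}_0=4|E|+\sum_v(\deg v-1).
\label{score}
\end{equation}

Suppose that $r_v$ cities of the track of $v$ lack their rung, and that $F$ has $n_v$ links in this track. Counting degrees gives $n_v\le\deg v+\lfloor r_v/2\rfloor$. If $r_v\ge1$, this is at most $\deg v-1+r_v$. If $r_v=0$, the links form a matching of the track, and $n_v=\deg v$ only when they are the sides. In all cases $n_v\le\deg v-1+r_v+1_{v\in I(F)}$. The missing rungs lower the score by exactly $\sum_vr_v$, and Eq.~(\ref{score}) follows.

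Conversely, for an independent set $I$ let $F_I$ consist of all rungs, the sides of every $v\in I$, and the connectors of every $v\notin I$. Its score is ${\cal S}_0+|I|$ and its degrees are at most $2$. Within each square it consists of paths with one $p$ end and one $q$ end. A connector at a $p$ end leads to an earlier square, so a cycle in $F_I$ could have no earliest square. Thus $F_I$ forms disjoint paths.

Let $\lambda$ be a large absolute integer constant. Set $C=\ln(2\lambda)$, $c=1/(2\lambda^2)$, $z=\lfloor W/\lambda^2\rfloor$ and $W'=\lambda^2z\le W$. For large $N$ the hypothesis of Theorem 2 gives
\[
z\ge cW\ge\sqrt N/\lambda,\qquad N/W'\le z\le N/2 .
\]
Suppose that $m\le z$, and add $n=N-m$ cluster cities. Give weight $W'$ to the rungs and to all links within the cluster, weight $\lambda z$ to the sides and connectors, and weight $1$ to every other link. The special links of a tour $\gamma$ form disjoint paths, and so define an independent set $I(\gamma)$. With $Z_0=(n-1)!\,W'^nz^m\lambda^{{\cal S}_0}$, we show that
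\begin{align}
\sum_{\gamma:\,|I(\gamma)|\le a}w(\gamma)&\le Z_0\lambda^ae^{3z},\label{up}\\
\sum_{\gamma:\,I(\gamma)\supset I}w(\gamma)&\ge Z_0\lambda^{|I|}e^{-2z},\label{low}
\end{align}
for every real $a$ and every independent set $I$.

A set $F$ forms $j=m-|F|$ paths, single cities included, and has weight $z^{m-j}\lambda^{{\cal S}(F)}$. Any tour whose special links are exactly $F$ can be built from a cyclic order of the cluster by inserting these paths one at a time, each in one of at most two directions. In this count all new links have weight $1$. At each insertion there are at most $n$ cluster links, each giving a factor $1/W'$, and at most $2m$ other available links, each giving a factor $1$. These tours therefore have total weight at most $(n-1)!\,W'^nw(F)(6z)^j$. There are at most $2^{3m/2}$ sets $F$, and $6\cdot2^{3/2}<e^3$. Together with Eq.~(\ref{score}) this gives Eq.~(\ref{up}).

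For Eq.~(\ref{low}), concatenate the $j$ paths of $F_I$ in any order and insert the result in one cluster link. These tours have total weight at least $(n-1)!\,W'^nw(F_I)\,j!\,n/W'$. It suffices to note that $j!\ge z^je^{-z}$ and $n/W'\ge\frac12$.

To prove part (a), let $h=\lfloor z/80\rfloor$. Take for $\Gamma$ a union of $20$ perfect matchings between two sets $\Lambda_+$ and $\Lambda_-$ of size $h$, so that $m=80h\le z$. We can choose it so that any subsets of $\Lambda_+$ and $\Lambda_-$, each of size at least $h/4$, are joined by an edge. Indeed, for independent uniform matchings this fails with probability at most $4^h(3/4)^{5h}<1$.

Put $M(\gamma)=|I(\gamma)\cap\Lambda_+|-|I(\gamma)\cap\Lambda_-|$. A move adds or removes at most eight undirected links, so it changes $M$ by at most $16$. If $|M|\le16$, then $|I(\gamma)|\le h/2+16$. By Eq.~(\ref{low}) with $I=\Lambda_\pm$, both $\{M>0\}$ and its complement have weight at least $Z_0\lambda^he^{-2z}$. For $f=1_{M>0}$ we have ${\cal E}(f)\le\pi(|M|\le16)$, so Eq.~(\ref{up}) gives
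\begin{equation}
\trel\ge\tfrac12\lambda^{h/2-16}e^{-5z}\ge e^z\ge e^{cW}
\end{equation}
when $\ln\lambda\ge1400$ and $N$ is large.

For part (b) we use the following known result \cite{mis}. There is an $\eta>0$ such that it is NP-hard to find the independence number of a graph of maximum degree $3$ within relative error $\eta$. Isolated vertices may be discarded. Given such a graph with $E_0$ edges, choose $N$ polynomial in $E_0$ so that $z\ge4E_0$. Let $\Gamma$ consist of $\lfloor z/(4E_0)\rfloor$ disjoint copies of it. Then $z/2\le m\le z$. The independence number $\alpha$ of $\Gamma$ is at least a quarter of its number of vertices, so $\alpha\ge m/24\ge z/48$.

By Eqs.~(\ref{up}) and (\ref{low}), $|\ln(Z/Z_0)-\alpha\ln\lambda|\le3z$. An estimate of $\ln Z_N$ within $cW\le z$ therefore gives $\alpha$ within $4z/\ln\lambda$. The same equations show that $|I(\gamma)|>\alpha-6z/\ln\lambda$ with Gibbs probability at least $1-e^{-z}$. A sampler with error $\frac12$ finds such a set, with probability at least $3/4$, in a bounded number of trials. In both cases we obtain $\alpha$ within relative error $288/\ln\lambda$, which is less than $\eta$ for large $\lambda$. This would give ${\rm NP}\subset{\rm BPP}$, and hence ${\rm NP}={\rm RP}$. Theorem 2 is proved.

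Finally we prove Theorem 3. Like Barvinok \cite{barv} we compare tours with permutations, but we need a bound on the number of cycles that is linear in $W$. By Eq.~(\ref{sink}) the matrix
\[
P(x,y)=\frac{e^{-\beta V(x,y)}}{Ns(x)\tilde s(y)}
\]
is doubly stochastic. Since $N\tilde s(y)\ge W^{-1}\sum_{x'}1/s(x')$, its row maxima $\delta_x=\max_yP(x,y)$ satisfy
\begin{equation}
\delta_x\ge\frac1N,\qquad\sum_x\delta_x\le W .
\label{delta}
\end{equation}
For a permutation $\omega$ with $\kappa(\omega)$ cycles, write $P(\omega)=\prod_xP(x,\omega(x))$. Let $Y_\theta=\sum_\omega\theta^{\kappa(\omega)}P(\omega)$, and let $Y$ be the sum of $P(\omega)$ over single cycles. Then
\[
Z_N=\frac{N^N}{(N-1)!}\,Y\prod_xs(x)\tilde s(x),
\]
so we must show that $\ln Y=-N+O(W\ln^2N)$. The van der Waerden bound for the permanent of a doubly stochastic matrix \cite{vdw} gives $Y_1\ge N!/N^N\ge e^{-N}$.

We bound $Y_2$ by the random order method of \cite{rad}. Fix an order of the cities and generate a permutation by choosing their images one at a time. City $x$ chooses an unused image $y$ with probability proportional to $P(x,y)$, doubled for the one $y$ that closes a cycle. Let $D_x(\omega)$ be the normalizing sum at this step. The outcome is $\omega$ with probability $2^{\kappa(\omega)}P(\omega)/\prod_xD_x(\omega)$. Positivity of relative entropy gives $\ln Y_2\le\sum_x\langle\ln D_x\rangle$, where the average is over $\omega$ with probability $2^{\kappa(\omega)}P(\omega)/Y_2$.

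Now order the cities by independent uniform times in $[0,1]$. Fix $\omega$ and let the time of $x$ be $1-t$. Each $y\ne\omega(x)$ is then still unused with probability $t$, so the mean of $D_x$ is at most $t+2\delta_x$. Jensen's inequality and Eq.~(\ref{delta}) give
\begin{align}
\ln Y_2&\le\sum_x\int_0^1dt\,\ln(t+2\delta_x)\nonumber\\
&=\sum_x\Big[\ln(1+2\delta_x)+2\delta_x\ln\Big(1+\frac1{2\delta_x}\Big)-1\Big]\nonumber\\
&\le-N+2W(1+\ln N).
\end{align}
Since $Y\le Y_2$, this is the required upper bound.

For the lower bound let $\kappa_0=\lceil2W(1+\ln N)/\ln2\rceil$. Permutations with more than $\kappa_0$ cycles contribute at most $2^{-\kappa_0-1}Y_2\le\frac12e^{-N}$ to $Y_1$. In any other permutation, choose one city from each cycle and permute their images cyclically. This produces a single cycle and lowers $P(\omega)$ by at most a factor $W^{\kappa_0}$. Each single cycle has at most $N^{2\kappa_0}$ preimages, because at most $\kappa_0$ images were changed. Hence
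\[
Y\ge\tfrac12e^{-N}(WN^2)^{-\kappa_0}.
\]
As $W\le N$, Eq.~(\ref{mf}) follows.

We have located the worst case equilibration threshold for tours with costs in $[0,1]$ at $\beta=\frac12\ln N+O(1)$. On the high temperature side the simplest Monte Carlo dynamics equilibrates in polynomial time on every instance. For large $N$ this covers every bounded potential and every fixed temperature in the setting of \cite{dlm}. On the low temperature side no efficient sampler works for all instances unless ${\rm NP}={\rm RP}$. The free energy per site gives no sign of this change, since Eq.~(\ref{mf}) determines it as long as $e^\beta\ln^2N=o(N)$.

We have not determined the constant term of the threshold, and the power of $N$ for transpositions is presumably not optimal. The slow instances are specially constructed. For random Euclidean points in a fixed dimension equilibrium may well persist to much lower temperatures, and it would be interesting to see whether a spatially local version of the cutting procedure can prove this.

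\end{document}
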